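\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Qan}{Q_{\mathrm{an}}}
\newcommand{\Qpr}{Q_{\mathrm{pr}}}
\newcommand{\Qrw}{Q_{\mathrm{rw}}}
\newcommand{\Qmv}{Q_{\mathrm{mv}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hJ}{\widehat{J}}

\title{Amortized quadrature that is never worse than Monte Carlo,\\ without slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An amortized quadrature moves and reweights $M$ posterior samples with a
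network, and checks the result against those samples through a kernel mean
estimated from $L$ further ones. The existing guarantee for this check holds
with high probability, up to a slack, for bounded kernels, and on a fresh
certification split. We show that the check can lose to Monte Carlo in
expectation, and we replace it by one that cannot. For any network, any kernel
and reference with finite positive variance, every $M\ge3$ and every $L\ge1$,
the returned $M$-node quadrature has expected squared discrepancy strictly
below that of Monte Carlo, with no slack and no split. It also comes within
$\mathcal{O}((M+L)^{-1/2})$ of the quadrature that the exact kernel mean would
have returned. The gain and this rate are both optimal in the worst case, up to
absolute constants. For bounded kernels, a variant is in addition no worse than
its own samples with any prescribed probability below one, again with no slack.
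\end{abstract}

\section{Introduction}
\label{sec:intro}

Posterior expectations in inverse problems are often limited by the integrand.
A trained posterior model produces samples cheaply, whereas each evaluation of
the integrand may be a simulation. Given a budget of $M$ evaluations, one would
like to spend additional samples on better nodes and weights, and to know that
the result cannot be worse than a plain average over $M$ samples.

The quadrature field of \citet{siahkoohi} is a construction of this kind. A
network displaces the $M$ samples, a linear solve assigns weights, and a final
comparison chooses among the samples, their reweighting and the moved
quadrature. The main theorem of that paper states that the choice is never
worse than the samples in maximum mean discrepancy. With the exact kernel mean
this holds deterministically. With an estimated kernel mean, as for a trained
posterior, it holds with probability $1-\delta$ and up to a positive slack,
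provided the kernel has unit diagonal and the comparison is scored on a fresh
split. The theorem thus leaves open whether the method improves on Monte Carlo
on average. We show that it need not, whatever the sample sizes.

We therefore keep the network and the node budget and change the comparison.
The new one has an \emph{anchor}, a damped reweighting of two thirds of the
samples, and a \emph{gate}, which replaces the anchor by the field's proposal
only when the proposal leads by a margin. The output is strictly better than
Monte Carlo in expectation for every reference of finite positive variance, and
it tracks the output of the exact kernel mean at the optimal rate
(Theorem~\ref{thm:mean}). The proposal may depend on the very samples that
score it. For bounded kernels we remove the slack from the high-probability
statement as well, while keeping a strict gain in expectation
(Theorem~\ref{thm:prob}).

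The difficulty is that a gate makes mistakes, and the gain of reweighting,
which has to pay for them, can be an arbitrarily small fraction of the
Monte-Carlo error. A bound on the probability of a mistake that is uniform over
references is then of no use. The proof rests on a dichotomy. If the norm of
the Monte-Carlo error is nearly constant and its direction is spread out, then
the samples predict the size of the estimation error and the gate is almost
always right. If either condition fails, shifting weight between two blocks of
samples already lowers the error. We bound the cost of the gate and the gain of
the anchor by the same quantity, using second moments only.

\section{Related work}
\label{sec:related}

The closest work is \citet{siahkoohi}, whose Theorem~1 we recall in
Section~\ref{sec:existing} and whose terminology we adopt. It extends the
inequality between optimal and equal weights at fixed nodes
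\citep[see][]{belhadji}. Its Proposition~1 gives a strict expected gain for
reweighting under the exact kernel mean, by shifting weight between two
samples. We apply that device to two blocks of samples.

Rates for reweighted independent samples are known under spectral decay
\citep{bach,chatalic22,chatalic25,hayakawa}. Where these bounds allow an
estimated kernel mean, its error enters as an additive term, so they do not
give an inequality against Monte Carlo at every reference and sample size. They
also do not cover nodes produced by an arbitrary network. Kernel mean shrinkage
\citep{muandet} seeks a lower risk from the $M$ samples alone, without the
unit-sum constraint and without a proposal to compete with. Our anchor fits a
correction on some of the samples and averages over the others, as control
functionals do \citep{oates}.

Keeping a default unless an alternative is certified better is an established
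principle \citep{thomas,trippe}, and the high-probability inequalities of
Theorem~\ref{thm:prob}, taken alone, are instances of it. The principle gives
no inequality in expectation. Aggregation \citep{juditsky,bellec} reduces the
remainder of an oracle inequality but leaves it positive, and a mixture of two
quadratures uses the nodes of both. The idea of offsetting the mistakes of a
validation step by a guaranteed gain appears in the monotone learners of
\citet{bousquet}. They create the gain by adding noise to the learner's own
output and withdrawing it as the sample grows. Here the baseline is fixed, and
the gain has to be found in the reference.

\section{Kernel quadrature}
\label{sec:quadrature}

\subsection{The discrepancy and the floor}

We fix an observation and write $\rho$ for its reference posterior. Let
$k(x,x')=\ip{\Phi(x)}{\Phi(x')}$ for a measurable map $\Phi$ into a separable
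real Hilbert space, and let $\E\,k(X,X)<\infty$ for $X\sim\rho$. Write
$m=\E\,\Phi(X)$ for the kernel mean and $\Sigma$ for the covariance operator of
$\Phi(X)$, and put
\[
\sigma^2=\tr\Sigma,\qquad r_\rho=\tr(\Sigma^2)/\sigma^2 .
\]
We assume $\sigma^2>0$, so that $0<r_\rho\le\sigma^2$. A quadrature
$Q=\sum_jw_j\delta_{x_j}$ has at most $M$ nodes and real weights of unit sum.
With $\Phi_Q=\sum_jw_j\Phi(x_j)$, its largest integration error on the kernel's
unit ball is $\MMD(Q)=\|\Phi_Q-m\|$ \citep{gretton}.

The data are $M\ge3$ \emph{input samples} $z_1,\dots,z_M$ and a \emph{dataset}
$X_1,\dots,X_L$ with $L\ge1$, all independent with law $\rho$. Equal weights at
the input samples give the Monte-Carlo quadrature $Q_0$. Its expected squared
error is the \emph{floor},
\[
\E\,\MMD^2(Q_0)=\sigma^2/M .
\]

\subsection{The existing guarantee}
\label{sec:existing}

The dataset gives the estimate $\hat m=L^{-1}\sum_i\Phi(X_i)$ and the criterion
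\[
\hJ(Q)=\sum_{i,j}w_iw_jk(x_i,x_j)-\frac2L\sum_{j,i}w_jk(x_j,X_i)
=\|\Phi_Q-\hat m\|^2-\|\hat m\|^2 .
\]
At given nodes the field minimizes $\hJ(Q)+\varepsilon\|w\|^2$ over unit-sum
weights, where $\varepsilon\ge0$ is a ridge. This yields $\Qrw$ at the input
samples and $\Qmv$ at the nodes emitted by the network, which may be any
measurable map.

\citet{siahkoohi} then draws an independent \emph{certification split} of
$L_2\ge2$ samples, computes the same criterion $\hJ_2$ from it, and returns its
minimizer $Q_{\hat a}$ among $Q_0$, $\Qrw$ and $\Qmv$. For two quadratures let
\[
\hat\gamma(Q,Q';\delta)=2\sqrt{\frac{2\widehat V\ln(4/\delta)}{L_2}}
+\frac{28}{3}\,\frac{\|\Phi_Q-\Phi_{Q'}\|\ln(4/\delta)}{L_2-1},
\]
where $\widehat V$ is the unbiased sample variance of
$\ip{\Phi_Q-\Phi_{Q'}}{\Phi(\cdot)}$ on the split. Theorem~1(ii) of that paper
states that, if $k(x,x)=1$, then with probability at least $1-\delta$
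\begin{equation}
\label{eq:old}
\MMD^2(Q_{\hat a})\le\MMD^2(Q_0)+\hat\gamma(Q_{\hat a},Q_0;\delta/3),
\end{equation}
and the choice between $\Qrw$ and $\Qmv$ is right up to their own slack.

\section{The guarded comparison}
\label{sec:method}

\subsection{The proposal}

The \emph{proposal} $\Qpr$ is any random quadrature. It may depend on the input
samples, on the dataset and even on $\rho$. The main example is the
\emph{field's proposal}, the minimizer of $\hJ$ among $Q_0$, $\Qrw$ and $\Qmv$,
which uses one dataset both to solve and to score. Let $Q^\star$ be what the
same steps return, at the same nodes, with $m$ in place of $\hat m$. This is
the output of the field when the kernel mean is exact. A \emph{comparator} is
$\Qpr$ itself or, for the field's proposal, either of $\Qpr$ and $Q^\star$.

\subsection{The anchor}

Put
\[
n=\lfloor M/3\rfloor,\qquad \alpha=\frac{L}{L+3M}.
\]
Let $\tilde w$ minimize $\hJ$ over the unit-sum weights at the input samples
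that have $w_j=1/M$ for all $j>2n$. This is a least-squares problem, and we
take the solution of least norm. The anchor $\Qan$ places the weight
$(1-\alpha)/M+\alpha\tilde w_j$ at $z_j$.

The frozen samples are independent of the directions in which the solve can
move. The solve removes their noise along these directions and inserts the
dataset's noise along the same ones, so the two effects can be compared
exactly.

\subsection{The gate}

The gate takes a fallback quadrature $A$, a radius $s\ge0$ and a coefficient
$\eta\ge0$. With $D=\|\Phi_{\Qpr}-\Phi_A\|$, it returns
\begin{equation}
\label{eq:gate}
\mathsf{G}(A;s,\eta)=
\begin{cases}
\Qpr & \text{if } \hJ(A)-\hJ(\Qpr)\ge2sD+\eta D^2,\\
A & \text{otherwise.}
\end{cases}
\end{equation}
Either way the output has at most $M$ nodes. The anchor and the gate take
$\mathcal{O}(M(M+L))$ kernel evaluations and one linear solve of size below
$M$, the same order as the field's own weights.

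\section{Never-worse guarantee without slack}
\label{sec:guarantee}

We first bound what the anchor gains, then show that the gate loses at most
half of it, and finally show what cannot be improved. All proofs are in
Appendix~\ref{app:proofs}.

\subsection{The gain of the anchor}

\begin{proposition}[Strict gain from an estimated kernel mean]
\label{prop:gain}
For every $M\ge3$ and $L\ge1$,
\[
\E\,\MMD^2(\Qan)\le\frac{\sigma^2}{M}-\frac{\alpha\,r_\rho}{9M}.
\]
\end{proposition}

Proposition~1 of \citet{siahkoohi} gives a gain of order $\sigma^2r_\rho/M$ for
nonnegative kernels with unit diagonal and the exact kernel mean. Here a single
further sample gives a strict gain, $L=M$ gives the order $r_\rho/M$, and the
kernel is unrestricted.

\subsection{Never worse in expectation}

Let $\hat\sigma^2=(M-1)^{-1}\sum_j\|\Phi(z_j)-\Phi_{Q_0}\|^2$, which is read off
the Gram matrix of the input samples.

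\begin{theorem}[Strictly below the floor, for any proposal]
\label{thm:mean}
Let $M\ge3$, $L\ge1$ and $0<\sigma^2<\infty$. Set
\[
\hQ=\mathsf{G}\big(\Qan;\ \hat\sigma\sqrt{2/L},\ 144M/L\big)
\quad\text{if } L\ge144M,
\qquad \hQ=\Qan\quad\text{otherwise.}
\]
\begin{enumerate}
\item[(i)] For every proposal,
\[
\E\,\MMD^2(\hQ)\le\frac{\sigma^2}{M}-\frac{L}{L+3M}\,\frac{r_\rho}{18M}
<\E\,\MMD^2(Q_0).
\]
\item[(ii)] For every comparator $Q'$,
\[
\Big(\E\big(\MMD(\hQ)-\MMD(Q')\big)_+^2\Big)^{1/2}\le\frac{30\,\sigma}{\sqrt{M+L}} .
\]
\end{enumerate}
\end{theorem}

Part~(i) has no slack, no confidence level and no split. It covers unbounded
kernels, for which a certificate is not available: already for the linear
kernel there is no nontrivial confidence interval for $m$ that is valid for all
references of finite variance \citep{bahadur}. Part~(ii) says that the benefit
of a good network survives. Taking $Q'=Q^\star$, any root-mean-square bound for
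the field with the exact kernel mean holds for $\hQ$ up to a constant times the
Monte-Carlo error of all $M+L$ samples.

\subsection{Never worse with high probability}

The next theorem is the direct counterpart of \eqref{eq:old}. Its first part
needs no split. Its second part keeps the split in order to retain the
variance-dependent form of $\hat\gamma$.

\begin{theorem}[No slack against the samples]
\label{thm:prob}
Let $k(x,x)\le1$ for all $x$ and let $\delta\in(0,1)$. By an independent coin,
let $A=\Qan$ with probability $\delta/2$ and $A=Q_0$ otherwise.
\begin{enumerate}
\item[(i)] Let $s=\big(6+\sqrt{2\ln(100/(\alpha^2\delta))}\big)/\sqrt L$ and
$\hQ=\mathsf{G}(A;s,0)$. For every proposal and comparator $Q'$, with
probability at least $1-\delta$ given the input samples,
\[
\MMD(\hQ)\le\min\big\{\MMD(Q_0),\ \MMD(Q')+4s\big\}.
\]
\item[(ii)] Let $\delta'=\alpha\delta/(2000ML_2^2)$. Let $\hQ=Q_{\hat a}$ if
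$\hJ_2(A)-\hJ_2(Q_{\hat a})\ge\hat\gamma(Q_{\hat a},A;\delta')$, and $\hQ=A$
otherwise. With probability at least $1-\delta$ given the input samples and the
dataset,
\[
\MMD^2(\hQ)\le\min\big\{\MMD^2(Q_0),\
\MMD^2(Q_{\hat a})+2\hat\gamma(Q_{\hat a},Q_0;\delta')\big\}.
\]
\end{enumerate}
Both rules also satisfy
\begin{equation}
\label{eq:both}
\E\,\MMD^2(\hQ)\le\frac{\sigma^2}{M}-\frac{\delta\,\alpha\,r_\rho}{36M}.
\end{equation}
\end{theorem}

The slack has left the comparison with the samples and remains only in the
comparison with the proposal. Inequality~\eqref{eq:both} shows that the
exceptional event is paid for as well.

\begin{remark}[Without the coin]
\label{rem:coin}
With $A=\Qan$ throughout, the rule of part~(i) gains at least
$\alpha r_\rho/(12M)$ in expectation, and
$\MMD^2(\hQ)\le\MMD^2(Q_0)+s^2$ with probability at least $1-\delta$. For
$L\ge M$ this slack is of order $\ln(e/\delta)/L$, whereas the one in
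\eqref{eq:old} decays as $L_2^{-1/2}$.
\end{remark}

\subsection{What cannot be improved}

The change of comparison is necessary.

\begin{proposition}[The existing comparison can exceed the floor]
\label{prop:fails}
Let $k(x,x')=(1-|x-x'|)_+$ on $\mathbb{R}$. For every $M\ge3$, $L\ge1$,
$L_2\ge2$ and $\varepsilon\ge0$ there are a finitely supported reference and a
constant node map for which $\E\,\MMD^2(Q_{\hat a})>\E\,\MMD^2(Q_0)$.
\end{proposition}

The orders in Theorem~\ref{thm:mean} are optimal, by the classical Bayes bound
for a binomial proportion \citep[see][]{lehmann}.

\begin{proposition}[Lower bound]
\label{prop:lower}
Let $\Phi(x_0)\ne\Phi(x_1)$ and $L\ge0$. For every rule $\widetilde Q$ computed
from the $M+L$ samples and independent randomness, some reference with support
$\{x_0,x_1\}$ has $r_\rho=\sigma^2$ and
\[
\E\,\MMD^2(\widetilde Q)\ge\frac{\sigma^2}{M+L}
=\frac{\sigma^2}{M}-\frac{L}{L+M}\,\frac{r_\rho}{M}.
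\]
\end{proposition}

The coefficient of $r_\rho$ in Theorem~\ref{thm:mean}(i) is therefore within a
factor $54$ of the best possible for all $M$ and $L$, and no rule has a strict
gain at every reference when $L=0$. If the network's nodes include $x_0$ and
$x_1$ and the ridge is zero, then $\MMD(Q^\star)=0$, so no rule satisfies
part~(ii) with a constant below one.

\section{Discussion}
\label{sec:discussion}

Our guarantees, like the one they strengthen, concern the worst-case error in
the kernel's norm against the reference. They do not compare the errors on an
individual integrand. The constants are not optimized and we report no
experiments. In particular, the rule of Theorem~\ref{thm:mean} consults the
proposal only from $L=144M$ on. In Theorem~\ref{thm:prob} the expected gain
carries the factor $\delta$, and part~(ii) pays an additional logarithm of the
sample sizes inside $\hat\gamma$. We do not know whether the coin can be
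avoided without reintroducing a slack.

The anchor is solved without a ridge, which may be inconvenient when the Gram
matrix is ill conditioned. The proofs apply unchanged if $\tilde w$ is also
required to be constant on $\{1,\dots,n\}$ and on $\{n+1,\dots,2n\}$, and the
solve is then one-dimensional.

\section{Conclusion}
\label{sec:conclusion}

Estimating the kernel mean need not weaken the never-worse property of an
amortized quadrature by any additive term. The fluctuations that mislead a
comparison are the ones that reweighting removes, so an anchor can pay for the
mistakes of a gate at every reference. The resulting rule keeps $M$ nodes,
accepts any network, lies strictly below the Monte-Carlo floor, and follows the
output of the exact kernel mean at the optimal rate.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{The setting}

We identify a quadrature $Q$ with $\Phi_Q$, and write $\|Z\|_2=(\E Z^2)^{1/2}$
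for a real random variable $Z$. The errors $e_0=Q_0-m$ and $e=\hat m-m$ are
independent and centered, with covariances $\Sigma/M$ and $\Sigma/L$.

Let $P$ be the orthogonal projection onto
$\{\sum_{j\le2n}u_j\Phi(z_j):\sum_ju_j=0\}$. It is a function of
$z_1,\dots,z_{2n}$. The weights $\tilde w$ have embedding $Q_0+P(\hat m-Q_0)$,
so
\begin{equation}
\label{eq:anchor}
\Qan-m=(I-\alpha P)e_0+\alpha Pe,\qquad
\|\Qan-\hat m\|=\|(I-\alpha P)(e_0-e)\|\le\|e_0-e\| .
\end{equation}

Let $Y_1$ and $Y_2$ be $n^{-1/2}\sum_j(\Phi(z_j)-m)$, summed over $j\le n$ and
over $n<j\le2n$. They are independent copies of a centered vector $Y$ with
covariance $\Sigma$, and $Y_1-Y_2$ lies in the range of $P$. The quantity that
controls both the gain and the cost is $v+p$, where
\[
v=\operatorname{Var}\|Y\|,\qquad p=\E\tr(P\Sigma).
\]
Let $Y^c=\sigma Y/\max\{\sigma,\|Y\|\}$ be the projection of $Y$ onto the ball
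of radius $\sigma$, and put $R=Y-Y^c$ and $\Sigma_c=\E\,Y^c\otimes Y^c$. Then
$0\preceq\Sigma_c\preceq\Sigma$. Since $\E\|Y\|\le\sigma$,
\begin{equation}
\label{eq:R}
\E\|R\|^2=\E(\|Y\|-\sigma)_+^2\le v .
\end{equation}

\subsection{Proposition~\ref{prop:gain}: the gain of the anchor}

\begin{lemma}[The gain]
\label{lem:gain}
$\E\,\MMD^2(\Qan)\le\sigma^2/M-\alpha(v+p)/(3M)$.
\end{lemma}

\begin{proof}
Let $g=\E\|Pe_0\|^2$. The vectors $\Phi(z_j)-m$ with $j>2n$ are centered and
independent of each other and of $(P,Y_1,Y_2)$, so
\[
M^2g=n\,\E\|P(Y_1+Y_2)\|^2+(M-2n)\,p .
\]
If $Y_1\ne Y_2$, projecting on the direction of $Y_1-Y_2$ gives
\[
\|P(Y_1+Y_2)\|\ge\frac{\big|\|Y_1\|^2-\|Y_2\|^2\big|}{\|Y_1-Y_2\|}
\ge\big|\|Y_1\|-\|Y_2\|\big| ,
\]
and the outer inequality is trivial if $Y_1=Y_2$. Hence
$M^2g\ge2nv+(M-2n)p$. Both $2n$ and $M-2n$ are at least $M/3$, so
$3Mg\ge v+p$. In particular $p\le3Mg$. By \eqref{eq:anchor} and the
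independence of $e$ from the input samples,
\[
\frac{\sigma^2}{M}-\E\,\MMD^2(\Qan)=(2\alpha-\alpha^2)g-\frac{\alpha^2p}{L}
\ge\Big(2\alpha-\alpha^2\Big(1+\frac{3M}{L}\Big)\Big)g=\alpha g .\qedhere
\]
\end{proof}

\begin{lemma}[The spectrum]
\label{lem:spectrum}
$\tr(\Sigma_c^2)\le\tr(\Sigma_c\Sigma)\le2\sigma^2p$, and $r_\rho\le3(v+p)$.
\end{lemma}

\begin{proof}
Let $\kappa=\|\Sigma^{1/2}(Y_1-Y_2)\|/\|Y_1-Y_2\|$, with $\kappa=0$ if
$Y_1=Y_2$. Then $\kappa^2\le\tr(P\Sigma)$. Writing $\E_2$ for the expectation
over $Y_2$, the Jensen and Cauchy--Schwarz inequalities give
\[
\|\Sigma^{1/2}Y_1\|^2\le\big(\E_2\,\kappa\|Y_1-Y_2\|\big)^2
\le(\|Y_1\|^2+\sigma^2)\,\E_2\kappa^2
\le2\max\{\sigma,\|Y_1\|\}^2\,\E_2\kappa^2 .
\]
Thus $\|\Sigma^{1/2}Y_1^c\|^2\le2\sigma^2\E_2\kappa^2$, and taking expectations
gives $\tr(\Sigma_c\Sigma)\le2\sigma^2p$. The first inequality follows from
$0\preceq\Sigma_c\preceq\Sigma$. Finally $\|\Sigma^{1/2}R\|\le\sigma\|R\|$, so
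by Minkowski's inequality and \eqref{eq:R},
\[
\sigma\sqrt{r_\rho}=\big(\E\|\Sigma^{1/2}Y\|^2\big)^{1/2}
\le\sigma\sqrt{2p}+\sigma\sqrt v\le\sigma\sqrt{3(v+p)} .\qedhere
\]
\end{proof}

The two lemmas together prove Proposition~\ref{prop:gain}.

\subsection{The gate}

\begin{lemma}[The gate, at every realization]
\label{lem:gate}
Let $A\in\{Q_0,\Qan\}$, let $\hQ=\mathsf{G}(A;s,\eta)$ and let $Q'$ be a
comparator. Then
\begin{align}
\MMD^2(\hQ)-\MMD^2(A)&\le\eta^{-1}(\|e\|-s)_+^2\qquad\text{if }\eta>0,
\label{eq:g1}\\
\MMD^2(\hQ)-\MMD^2(A)&\le4\|e_0-e\|\,(\|e\|-s)_+ ,\label{eq:g2}\\
\MMD(\hQ)-\MMD(Q')&\le2\|e\|+2s+2\eta\|e_0-e\| .\label{eq:g3}
\end{align}
\end{lemma}

\begin{proof}
Let $a=\|A-\hat m\|$ and $b=\|\Qpr-\hat m\|$. Then
$\hJ(A)-\hJ(\Qpr)=a^2-b^2$ and $D\le a+b$, and $a\le\|e_0-e\|$ by
\eqref{eq:anchor}. If the proposal is rejected, \eqref{eq:g1} and \eqref{eq:g2}
are trivial. If it is accepted, then $b\le a$ and
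\[
\MMD^2(\Qpr)-\MMD^2(A)=b^2-a^2+2\ip{\Qpr-A}{e}\le2D(\|e\|-s)-\eta D^2 .
\]
Maximizing over $D\ge0$ gives \eqref{eq:g1}, and $D\le2a$ gives \eqref{eq:g2}.

If the proposal is rejected and $a>b$, then
$a^2-b^2<D(2s+\eta D)\le(a+b)(2s+2\eta a)$. In every case, therefore,
$\|\hQ-\hat m\|\le b+2s+2\eta a$, and \eqref{eq:g3} follows once we show
\begin{equation}
\label{eq:comp}
b\le\MMD(Q')+\|e\| .
\end{equation}
For $Q'=\Qpr$ this is the triangle inequality, and so it is for
$Q'=Q^\star=Q_0$, because the field's proposal has $b\le\|Q_0-\hat m\|$.
Otherwise $Q^\star$ has weights $w^\star$ solved with $m$. Let $Q$ be the
candidate at the same nodes with weights $w$ solved with $\hat m$, and put
$d=Q-Q^\star$. The first-order conditions in the zero-sum direction $w-w^\star$
are
\[
\ip{Q-\hat m}{d}+\varepsilon\,w^\top(w-w^\star)=0,\qquad
\ip{Q^\star-m}{d}+\varepsilon\,w^{\star\top}(w-w^\star)=0 .
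\]
Their difference gives $\|d\|^2\le\ip ed$, hence $\|d-e\|\le\|e\|$. Thus
$b\le\|Q-\hat m\|\le\|Q^\star-m\|+\|d-e\|$, which proves \eqref{eq:comp}.
\end{proof}

\subsection{Theorem~\ref{thm:mean}: the guarantee in expectation}

The next lemma is the main step. It bounds the amount by which the estimation
error exceeds the radius in terms of the quantity that the anchor gains.

\begin{lemma}[The overshoot]
\label{lem:over}
If $L\ge144M$, then
$\E\big(\sqrt L\,\|e\|-\sqrt2\,\hat\sigma\big)_+^2\le\frac{64}{3}(v+p)$.
\end{lemma}

\begin{proof}
We bound the two terms on the right of
\[
\big(\sqrt L\|e\|-\sqrt2\hat\sigma\big)_+
\le\big(\sqrt L\|e\|-\sqrt2\sigma\big)_++\sqrt2\,(\sigma-\hat\sigma)_+ .
\]

\emph{The first term.} Let $B=\lceil L/n\rceil$ and $\theta=\sqrt{nB/L}$. Since
$n/L\le1/432$, we have $\theta\le1.01$ and $1.4\,\theta\le\sqrt2$. Extend the
dataset by independent samples to $B$ blocks of size $n$. Their normalized
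centered sums $Y_{(1)},\dots,Y_{(B)}$ are independent copies of $Y$. With
$W=B^{-1/2}\sum_bY_{(b)}$, the vector $\theta W$ is $\sqrt L\,e$ plus an
independent centered vector. The map $x\mapsto(\|x\|-\sqrt2\sigma)_+^2$ is
convex, so Jensen's inequality gives
\[
\big\|(\sqrt L\|e\|-\sqrt2\sigma)_+\big\|_2
\le\big\|(\theta\|W\|-\sqrt2\sigma)_+\big\|_2
\le1.01\,\big\|(\|W\|-1.4\sigma)_+\big\|_2 .
\]
Since $\E Y^c=-\E R$, we can write $W=W'+W''$ with
\[
W'=B^{-1/2}\sum_bT_b,\qquad T_b=Y_{(b)}^c-\E Y^c,\qquad
W''=B^{-1/2}\sum_b(R_{(b)}-\E R).
\]
By \eqref{eq:R}, $\E\|W''\|^2\le v$. We use twice the inequality
$x\le\sigma+x^2/(4\sigma)$. It gives
$\|\E Y^c\|\le\E(\|Y\|-\sigma)_+\le\sigma/4$, so $\|T_b\|\le5\sigma/4$ and
\[
\|W'\|^2\le\tfrac{25}{16}\sigma^2+U,\qquad
U=\frac1B\sum_{b\ne b'}\ip{T_b}{T_{b'}} .
\]
It then gives $\|W'\|\le1.4\sigma+|U|/(4\sigma)$. The $T_b$ are independent and
centered with covariance at most $\Sigma_c$, so distinct unordered pairs in $U$
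are uncorrelated, and $\E U^2\le2\tr(\Sigma_c^2)\le4\sigma^2p$ by
Lemma~\ref{lem:spectrum}. Hence
\begin{equation}
\label{eq:first}
\big\|(\sqrt L\|e\|-\sqrt2\sigma)_+\big\|_2\le1.01\big(\sqrt v+\tfrac12\sqrt p\big).
\end{equation}

\emph{The second term.} We have $Y_1-Y_2=\sum_{j\le M}a_j\Phi(z_j)$ with
$\sum_ja_j=0$ and $\sum_ja_j^2=2$, so
\[
\|Y_1-Y_2\|^2=-\tfrac12\sum_{i\ne j}a_ia_j\|\Phi(z_i)-\Phi(z_j)\|^2 .
\]
Average over all permutations of the input samples. Each squared distance
becomes $2\hat\sigma^2$, and $-\sum_{i\ne j}a_ia_j=2$, so the average of
$\|Y_1-Y_2\|^2$ is $2\hat\sigma^2$. By Jensen's inequality and exchangeability,
and because projection onto a ball does not increase distances,
\[
\big\|(2\sigma^2-2\hat\sigma^2)_+\big\|_2
\le\big\|(2\sigma^2-\|Y_1^c-Y_2^c\|^2)_+\big\|_2
\le\big\|u_1+u_2+2\ip{Y_1^c}{Y_2^c}\big\|_2 ,
\]
where $u_i=\sigma^2-\|Y_i^c\|^2$. If $\|Y_1\|>\sigma$, then $u_1=0$. Otherwise
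$0\le u_1=\E_2(\|Y_2\|^2-\|Y_1\|^2)$, and Cauchy--Schwarz gives
\[
u_1^2\le\E_2(\|Y_2\|+\|Y_1\|)^2\;\E_2(\|Y_2\|-\|Y_1\|)_+^2
\le4\sigma^2\,\E_2(\|Y_2\|-\|Y_1\|)_+^2 .
\]
By symmetry $\E(\|Y_2\|-\|Y_1\|)_+^2=v$, so $\|u_i\|_2\le2\sigma\sqrt v$. Also
$\E\ip{Y_1^c}{Y_2^c}^2=\tr(\Sigma_c^2)\le2\sigma^2p$. Since
$(\sigma-\hat\sigma)_+\le(\sigma^2-\hat\sigma^2)_+/\sigma$,
\begin{equation}
\label{eq:second}
\big\|\sqrt2(\sigma-\hat\sigma)_+\big\|_2
\le\frac{4\sigma\sqrt v+2\sigma\sqrt{2p}}{\sqrt2\,\sigma}
=2\sqrt{2v}+2\sqrt p .
\end{equation}
The bounds \eqref{eq:first} and \eqref{eq:second} add up to at most
$3.84\sqrt v+2.51\sqrt p$. The lemma follows by Cauchy--Schwarz, as
$3.84^2+2.51^2<64/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
If $L<144M$, part~(i) follows from Proposition~\ref{prop:gain}. The left side
of~(ii) is then at most $\sigma/\sqrt M\le\sqrt{145}\,\sigma/\sqrt{M+L}$.

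Let $L\ge144M$. By \eqref{eq:g1} and Lemma~\ref{lem:over},
\[
\E\,\MMD^2(\hQ)-\E\,\MMD^2(\Qan)\le\frac{L}{144M}\cdot\frac{64(v+p)}{3L}
=\frac49\cdot\frac{v+p}{3M}\le\frac\alpha2\cdot\frac{v+p}{3M},
\]
since $\alpha\ge144/147$. Lemma~\ref{lem:gain} leaves a gain of at least
$\alpha(v+p)/(6M)$, which is at least $\alpha r_\rho/(18M)$ by
Lemma~\ref{lem:spectrum}. This is~(i).

For~(ii), use \eqref{eq:g3} with $\E\|e\|^2=\sigma^2/L$,
$\E\hat\sigma^2=\sigma^2$ and $\E\|e_0-e\|^2=\sigma^2(M+L)/(ML)$. The left side
of~(ii), divided by $\sigma/\sqrt{M+L}$, is at most
\[
(2+2\sqrt2)\sqrt{\frac{M+L}{L}}+288\sqrt{\frac ML}\;\frac{M+L}{L}
\le(26+2\sqrt2)\,\frac{145}{144}<30 .\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:prob}: the guarantee with high probability}

In this subsection $\|\Phi\|\le1$, so $\|\Phi-m\|\le2$ and
$\tr(\Sigma^2)\le r_\rho\le\sigma^2\le1$. We use three standard inequalities.
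\begin{itemize}
\item \emph{Bounded differences} \citep[Theorem~6.2]{blm}. If a function $f$ of
at most $N$ independent variables changes by at most $c$ when one of them
changes, then $\Pr(f>\E f+x)\le\exp(-2x^2/(Nc^2))$ for $x\ge0$.
\item \emph{Bennett} \citep[a consequence of][Theorem~2.9]{blm}. Independent
centered variables $\zeta_i\le b$ with total variance at most $V$ satisfy
$\Pr(\sum_i\zeta_i>x)\le(\mathrm{e}V/(bx))^{x/b}$ for $x>0$.
\item \emph{Empirical Bernstein} \citep[Theorem~4]{maurer}. For $N\ge2$
independent copies of $Z\in[0,1]$ with average $\bar Z$ and unbiased sample
variance $V_N$, with probability at least $1-\beta$,
\[
\E Z-\bar Z\le\sqrt{2V_N\ln(2/\beta)/N}+7\ln(2/\beta)/(3(N-1)).
\]
\end{itemize}
We need failure probabilities that carry a factor $r_\rho$. The first lemma
obtains it through the stopping argument of \citet{hj}.

\begin{lemma}[A tail bound with a spectral factor]
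\label{lem:tail}
For $u\ge0$,
$\Pr(\sqrt L\,\|e\|>6+u)\le\frac{2}{25}\,r_\rho\exp(-u^2/2)$.
\end{lemma}

\begin{proof}
Let $\xi_i=\Phi(X_i)-m$ and $S_i=\sum_{l\le i}\xi_l$, and let $\nu$ be the
first $i\le L$ with $\|S_i\|>3\sqrt L$, or $\infty$ if there is none. We have
$\|S_i\|^2\le4L+U_i$, where $U_i=2\sum_{l<l'\le i}\ip{\xi_l}{\xi_{l'}}$ is a
martingale with $\E U_L^2=2L(L-1)\tr(\Sigma^2)$. By Doob's maximal inequality,
\[
\Pr(\nu\le L)\le\Pr\big(\max_iU_i>5L\big)\le\frac{\E U_L^2}{25L^2}\le\frac{2r_\rho}{25}.
\]
If $\|S_L\|>(6+u)\sqrt L$, then $\nu\le L$ and
$\|S_\nu\|\le3\sqrt L+2\le5\sqrt L$, so $\|S_L-S_\nu\|>(1+u)\sqrt L$. For each
$i$, the variable $\|S_L-S_i\|$ is independent of $\{\nu=i\}$, has mean at most
$\sqrt L$, and changes by at most $2$ when one sample changes. By bounded
differences it exceeds $(1+u)\sqrt L$ with probability at most $\exp(-u^2/2)$.
Summing over $i$ gives the claim.
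\end{proof}

\begin{lemma}[The failure probability of the slack]
\label{lem:split}
Let $Q,Q'$ be fixed quadratures, let $0<\delta'\le1$, and let $e_2$ be the error
of the kernel mean estimated on the split. Then
\[
\Pr\big(2|\ip{Q-Q'}{e_2}|>\hat\gamma(Q,Q';\delta')\big)
\le\delta'\min\{1,L_2^2r_\rho\}.
\]
\end{lemma}

\begin{proof}
The event is empty if $\|Q-Q'\|=0$. Otherwise let $h=(Q-Q')/\|Q-Q'\|$. The
empirical Bernstein inequality at level $\delta'/2$, applied to
$(1\pm\ip h{\Phi(X)})/2$, bounds the probability by $\delta'$, as in
\citet{siahkoohi}. It remains to treat the case $L_2^2r_\rho<1$.

Let $\ell=\ln(4/\delta')\ge1$, and let $\zeta_i$ be the values of
$\ip h{\Phi(\cdot)-m}$ on the split. They are centered and bounded by $2$ in
absolute value, and each has variance
$\ip h{\Sigma h}\le\sqrt{\tr(\Sigma^2)}\le\sqrt{r_\rho}$. By the second term of
$\hat\gamma$, the event implies $|\sum_i\zeta_i|>4\ell$. Since
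$\mathrm{e}/8\le1/\mathrm{e}$, Bennett's inequality bounds its probability by
\[
2\Big(\frac{\mathrm{e}L_2\sqrt{r_\rho}}{8\ell}\Big)^{2\ell}
\le2\exp(-2\ell)\,L_2^2r_\rho\le\delta'L_2^2r_\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
By Proposition~\ref{prop:gain},
$\E\,\MMD^2(A)\le\sigma^2/M-\delta\alpha r_\rho/(18M)$. For \eqref{eq:both} it
therefore suffices to show that
\begin{equation}
\label{eq:cost}
\E\big[\MMD^2(\hQ)-\MMD^2(A)\big]\le\frac{\delta\alpha r_\rho}{36M}.
\end{equation}

\emph{Part~(i).} Let $t=\sqrt{2\ln(100/(\alpha^2\delta))}\ge3$ and
$Z=\sqrt L(\|e\|-s)_+$. Lemma~\ref{lem:tail} gives
\[
\Pr(Z>u)\le\pi_0\exp(-tu)\quad(u\ge0),\qquad\pi_0=\alpha^2\delta r_\rho/1250 .
\]
The event that $A=Q_0$ by the coin and $Z=0$ is independent of the input
samples and has probability at least $1-\delta$. On it, \eqref{eq:g2} and
\eqref{eq:g3} give the two stated inequalities.

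We have $\E Z\le\pi_0/t$ and $\E Z^2\le2\pi_0/t^2$. Moreover $e_0$ is
independent of $e$, $\E\|e_0\|\le M^{-1/2}$, and both $1/M$ and $1/L$ are at
most $1/(\alpha M)$. By \eqref{eq:g2}, the left side of \eqref{eq:cost} is at
most
\[
4\,\E\Big[\Big(\frac1{\sqrt M}+\frac{6+t+Z}{\sqrt L}\Big)\frac Z{\sqrt L}\Big]
\le\frac{4\pi_0}{\alpha M}\Big(\frac{7+t}{t}+\frac2{t^2}\Big)
\le\frac{16\pi_0}{\alpha M}\le\frac{\delta\alpha r_\rho}{36M}.
\]

\emph{Part~(ii).} Condition on everything but the split. Let $F$ be the union
of the events of Lemma~\ref{lem:split} for $Q'=A$ and
$Q\in\{Q_0,\Qrw,\Qmv\}$. Off $F$, the differences
$\hJ_2(A)-\hJ_2(Q_{\hat a})$ and $\MMD^2(A)-\MMD^2(Q_{\hat a})$ are within
$\hat\gamma=\hat\gamma(Q_{\hat a},A;\delta')$ of each other. Acceptance then
implies $\MMD^2(Q_{\hat a})\le\MMD^2(A)$, and rejection implies
$\MMD^2(A)\le\MMD^2(Q_{\hat a})+2\hat\gamma$. The stated inequality thus holds
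when $A=Q_0$ and $F$ fails, which has probability at least
$1-\delta/2-3\delta'\ge1-\delta$.

On $F$ we use that $Q_{\hat a}$ is at least as close as $Q_0$ to the split's
estimate $\hat m_2$. This gives
$\MMD(Q_{\hat a})\le\|Q_0-\hat m_2\|+\|e_2\|\le4$. The left side of
\eqref{eq:cost} is therefore at most
$16\Pr(F)\le48\,\delta'L_2^2r_\rho\le\delta\alpha r_\rho/(36M)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:coin}]
The proof of \eqref{eq:cost} in part~(i) applies to $A=\Qan$, and
$1/9-1/36=1/12$. When $\|e\|\le s$, \eqref{eq:g2} and \eqref{eq:anchor} give
\[
\MMD^2(\hQ)\le\|(I-P)e_0\|^2+\|(1-\alpha)Pe_0+\alpha Pe\|^2\le\|e_0\|^2+s^2 ,
\]
the last step by convexity of the squared norm.
\end{proof}

\subsection{Propositions~\ref{prop:fails} and~\ref{prop:lower}: the limits}

\begin{proof}[Proof of Proposition~\ref{prop:fails}]
The kernel is positive semidefinite with unit diagonal, and distinct integers
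have orthonormal features. Let $\rho$ put mass $q$ at $0$ and spread the rest
evenly over $\{1,\dots,\lceil q^{-2}\rceil\}$. Then
$c=\|m\|^2=\sum_i\rho(\{i\})^2\le2q^2$, and the floor $(1-c)/M$ is below $1/M$.

For $\tau\in(0,1)$ let the moved nodes be $0,-2,\dots,-2(M-2)$ and
$-2(M-2)-1+\tau$. Their Gram matrix $K_\tau$ is the identity except for one
symmetric pair of entries equal to $\tau$. Let $w^\tau$ minimize
$w^\top(K_\tau+\varepsilon I)w$ over unit-sum vectors. It tends to equal weights
as $\tau\to0$, so we can fix $\tau$, independently of $q$, such that
\begin{equation}
\label{eq:tau}
(w^\tau)^\top K_\tau w^\tau-2w_1^\tau/L_2<1/M .
\end{equation}
Every unit-sum $w$ has $w^\top K_\tau w\ge(M-2+2/(1+\tau))^{-1}$, which we write
as $1/M+2\beta$ with $\beta>0$. Since $\|m\|\le\sqrt2q$, for small $q$ every
realization has $\MMD^2(\Qmv)\ge1/M+\beta$.

Let $E$ be the event that the input samples are distinct, so
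$\Pr(E)\ge1-M^2c$, and put $\mu_j=\rho(\{z_j\})$, so $\E\mu_j=c$. On $E$ we have
$c\ge\|\mu\|^2$, and any unit-sum weights at the input samples have squared
discrepancy
\[
\|w\|^2-2w^\top\mu+c\ge\|w-\mu\|^2\ge\frac1M\Big(1-\sum_j\mu_j\Big)^2
\ge\frac1M-\frac2M\sum_j\mu_j .
\]
Consequently
\[
\E\,\MMD^2(Q_{\hat a})\ge\frac1M-(M+2)c+\beta\Pr(E,\ \Qmv\text{ is chosen}).
\]
With probability $q(1-\mathcal{O}(q))$, the first sample of the split is $0$
and the other $M+L+L_2-1$ samples are distinct positive integers. Then $E$
holds, and the dataset's estimate of the kernel mean vanishes at all nodes. So
$\Qrw=Q_0$ has $\hJ_2=1/M$, while $\Qmv$ has weights $w^\tau$ and is chosen by
\eqref{eq:tau}. Hence
$\E\,\MMD^2(Q_{\hat a})\ge1/M+\beta q-\mathcal{O}(q^2)>1/M$ for small $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $N=M+L$, $d=\Phi(x_1)-\Phi(x_0)$ and
$\rho_q=(1-q)\delta_{x_0}+q\delta_{x_1}$ for $q\in(0,1)$. The covariance has
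rank one, so $r_\rho=\sigma^2=q(1-q)\|d\|^2$. With
$\hat q=\ip{\widetilde Q-\Phi(x_0)}{d}/\|d\|^2$,
\[
\MMD^2(\widetilde Q)/\sigma^2\ge(\hat q-q)^2/(q(1-q)).
\]
Fix the rule's own randomness, take the expectation of the right side under
$\rho_q$, and integrate over $q$. A sequence of samples with $i$ occurrences of
$x_1$ contributes
$\int_0^1(\hat q-q)^2q^{i-1}(1-q)^{N-i-1}\,\mathrm{d}q$. This is smallest at
$\hat q=i/N$, which is the mean of a beta distribution when $0<i<N$ and the
only value with a finite integral otherwise. For that choice the expectation is
$1/N$ at every $q$. Hence the average over $q$ of
$\E\,\MMD^2(\widetilde Q)/\sigma^2$ is at least $1/N$, and so is its value at
some $q$.
\end{proof}

\end{document}
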